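# Stabilizability by Constant State Feedback Is Undecidable under Fixed-Plus-Exponential Dwell Times, Even with Two Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the design of constant, mode-dependent state-feedback gains for continuous-time switched linear systems in which each dwell time is a fixed time plus an exponential random time. Linear matrix inequalities characterize the stochastic stability of such systems, and they characterize stabilizability when the fixed times are zero. The second characterization is shown to have no effective extension to positive fixed times. For every signal with rational transition rates, no absorbing mode and positive rational fixed dwell times, stabilizability of rational plants is undecidable in a fixed, large dimension. Two modes suffice, and the fixed times may be arbitrarily short.

**Index Terms.** Dwell time, random switching, state feedback, undecidability.

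## I. Introduction

For Markovian jump linear systems, stochastic stability is equivalent to coupled Lyapunov inequalities [2]. A change of variables turns the search for mode-dependent state-feedback gains into linear matrix inequalities (LMIs), with no conservatism [3].

Xiong, Lam, Shu and Mao [1] placed a fixed dwell time before each exponential sojourn. They proved that stability is still equivalent to LMIs of the same size, and they proposed this result as a basis for controller design. Exact stability tests are also available for more general sojourn distributions [4], [5]. Design conditions have been given for discrete-time semi-Markov systems [6] and, with gains that depend on the time since the last switch, under deterministic dwell-time constraints [7].

This paper shows that the exact analysis of [1] cannot be completed by an exact synthesis of constant gains. Fix any signal of [1] with rational parameters and positive fixed dwell times. Then no algorithm decides whether a rational plant can be stabilized by such gains. In particular, no computable system of LMIs or bilinear matrix inequalities in the plant data and the matrices $e^{A_id_i}$ is necessary and sufficient, and the smallest stabilizing gain has no computable bound.

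Earlier lower bounds have other sources of difficulty. State feedback with prescribed bounds [8] and static output feedback [9] are NP-hard, but decidable. Boundedness under arbitrary switching is undecidable in discrete time [10] and in continuous time [11], as is discrete-time stabilization by the choice of the switching signal [12]. Here the whole state is measured, the gains are unconstrained, and the law of the signal is fixed. The closest work in method is [13], which reduces Hilbert's tenth problem to matrix-exponential equations with unknown durations. We borrow from it the homogenization that removes the factor $\pi$. Detecting integers by the sine function goes back to Richardson [14], and high-gain limits are classical [15].

The exponential tail is the main obstacle to such a reduction. It bounds the real parts of all admissible closed-loop poles, so growing exponentials cannot serve as amplifiers, and it averages out fast oscillations. We therefore build a plant that lies exactly on the boundary of stability when its fast transients are ignored. A transient that outlasts the fixed dwell time can move it into the stable region, but only if certain beat frequencies solve a given Diophantine equation.

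*Notation:* $|\cdot|$ is the Euclidean norm, $D=d/dt$, and $\mathrm i=\sqrt{-1}$. The unit vectors $\mathbf e_0,\mathbf e_1,\dots$ are indexed from zero. For a polynomial $q$, $q_i$ is the coefficient of $s^i$, and $\|q\|_1$ is the sum of the moduli of the coefficients. $\mathrm E$ denotes expectation.

## II. Problem Formulation

Consider the system
$$\dot x(t)=A_{r(t)}x(t)+B_{r(t)}u(t),\qquad u(t)=K_{r(t)}x(t),\tag{1}$$
where $x(t)\in\mathbb R^n$ and $r(t)\in\{1,\dots,m\}$. After entering mode $i$, the signal stays there for a fixed time $d_i$ and then jumps to $j\ne i$ at rate $\pi_{ij}$. Put $\pi_{ii}=-\sum_{j\neq i}\pi_{ij}$ and $\Pi=(\pi_{ij})$. Time zero counts as a switching time.

**Definition 1.** The signal is *admissible* if all $\pi_{ij}$ and $d_i$ are rational, and $\pi_{ii}\ne0$ and $d_i>0$ for all $i$.

**Definition 2.** System (1) is *stochastically stable* if $\mathrm E\int_0^\infty|x|^2dt<\infty$ for every initial state and mode. The plant $(A_i,B_i)$ is *stabilizable* if this holds for some constant real matrices $K_i$.

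Let $\bar A_i=A_i+B_iK_i$. By [1, Theorem 1], stochastic stability is equivalent to the existence of $P_i>0$ with
$$\bar A_i^TP_i+P_i\bar A_i+\pi_{ii}P_i+\sum_{j\ne i}\pi_{ij}e^{\bar A_j^Td_j}P_je^{\bar A_jd_j}<0\quad\text{for all }i.\tag{2}$$

Every recursively enumerable set is Diophantine [16]. Hence there are fixed integers $\nu,\Delta\ge1$ such that the halting problem reduces to the following question. Given a homogeneous $F\in\mathbb Z[X_1,\dots,X_\nu]$ of degree $\Delta$, is there a solution of
$$F(X)=0,\qquad X\in(\mathbb Z\setminus\{0\})^\nu,\qquad X_1=\pm1\,?\tag{3}$$
To see this, take a Diophantine definition of the halting set over $\mathbb Z$, write each unknown as a difference of two nonzero integers, and homogenize with $X_1$.

## III. Stabilizability Analysis

The argument has two steps. In Step 1, an auxiliary plant is built whose stability imposes prescribed relations on the closed-loop polynomial of one mode. In Step 2, these relations are chosen to encode (3). Lemmas 4 and 5 are in the Appendix.

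Fix an admissible signal and a closed communicating class of $\Pi$. This class has at least two modes. Outside it take $A_i=-I$ and $B_i=0$, which does not affect stabilizability. We may thus assume that $\Pi$ is irreducible. After a rational change of time scale, $\pi_{11}=-1$. Write $d=d_1$.

Started in mode 1, the signal alternates between *visits* to mode 1, of lengths $\tau_0,\tau_1,\dots$, and *excursions* through the other modes, of lengths $\sigma_0,\sigma_1,\dots$. These are independent copies of two variables $\tau$ and $\sigma$. The variable $\tau-d$ is exponential with mean one. The variable $\sigma\ge\min_id_i$ has a density. Its moments are finite and rational, because first-step analysis gives nonsingular rational linear systems for them. For a function $f$, write
$$\mathrm E_\tau f=\int_d^\infty f(t)e^{d-t}dt.$$

Put
$$R=10\nu+17,\qquad M=R+3,\qquad N=R+9,$$
and let $\varepsilon\in(0,1)$ be a small rational number. The letter $C$ denotes constants that depend only on the signal, on $\nu,\Delta$, and on the number of registers introduced below. That number will depend only on $\nu,\Delta$. In particular, $C$ is independent of $\varepsilon$, $F$ and the gains.

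### A. An Auxiliary Plant

The state consists of a vector $z=(z_0,\dots,z_N)$, scalars $c$ and $w$, a vector $\theta$ with first component $\xi$, and finitely many *registers* $b_1,b_2,\ldots\in\mathbb R^M$. Each register has a rational linear map $L_k=L_k(c,\theta)\in\mathbb R^M$. In mode 1 only one input acts:
$$\dot z_i=z_{i+1}\ (i<N),\quad\dot z_N=u_1,\quad\dot c=0,\quad\dot w=c,\quad\dot\theta=0,\quad\dot b_k=L_k(c,\theta).\tag{4}$$

All other modes share one pair $(A_i,B_i)$. To describe it, let $\tilde z_i=z_i+z_{M+i}$ for $i=0,1,2$, and define
$$\begin{gathered}o_1=\tilde z_0-\tilde z_1,\qquad o_2=\tilde z_1-2\tilde z_2,\qquad o_3=\tilde z_2-5c,\\(o_4,o_5,o_6)=(z_{M+3},z_{M+4},z_{M+5}),\qquad o_7=z_N-\varepsilon c.\end{gathered}$$
Then $\bar z=(z_0,\dots,z_{M-1})$ and $\zeta=(c,o_1,\dots,o_7)$ are coordinates for $(z,c)$. When $\zeta=0$,
$$z=\iota\bar z:=(\bar z,-z_0,-z_1,-z_2,0,0,0,0).$$

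Give the rational polynomials of degree at most seven the inner product $\mathrm E\,\varphi(\sigma)\psi(\sigma)$. Let $\mathcal P$ be the seven-dimensional subspace of those vanishing at zero. Let $\varphi_0\perp\mathcal P$ satisfy $\varphi_0(0)=1$. Since $1-\varphi_0\in\mathcal P$ and $\mathrm E\sigma>0$,
$$\chi:=\mathrm E\varphi_0(\sigma)^2=\mathrm E\varphi_0(\sigma)\in(0,1).$$
Put $\varsigma=(1-\chi)/(20+\varepsilon^2)$. By Meyer's theorem, a positive definite rational quadratic form in at least four variables represents every positive rational [17, Ch. IV]. Apply it in dimensions $7,6,5,4$, and then use Gram–Schmidt and rational scaling. This gives an orthogonal basis $\varphi_1,\dots,\varphi_7$ of $\mathcal P$ with
$$\mathrm E\varphi_i(\sigma)^2=\varsigma a_i,\qquad a_1=a_2=a_3=a_7=1,\qquad a_4,a_5,a_6\in[1,4].$$

Let $y_*(t)=(t-d)^2/2$, and let $o_i^*(t)$ be the value of $o_i$ for $c=1$ and $z=(y_*,y_*',\dots,y_*^{(N)})(t)$. Changing the signs of all of $\varphi_1,\dots,\varphi_7$ if necessary, we have
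$$\mathrm E\,\tau\Upsilon\ge\chi,\qquad\text{where }\Upsilon=\varphi_0(\sigma)+\sum_{i=1}^7o_i^*(\tau)\varphi_i(\sigma).\tag{5}$$
Fix an integer $\kappa$ such that $e^{-\kappa\sigma}\le\chi/(16(d+2))$ always. Let $\mathcal N$ be the matrix of differentiation in the basis $\varphi_0,\dots,\varphi_7$. The dynamics during an excursion are
$$\dot\zeta=\mathcal N\zeta,\quad\dot{\bar z}=\Big(\frac{d^2}2\dot c+\xi\Big)\mathbf e_0+\sum_kk\kappa b_k,\quad\dot b_k=-k\kappa b_k,\quad(\dot w,\dot\theta)=u.\tag{6}$$
With time measured from the start of the excursion, this gives
$$c(t)=c(0)\varphi_0(t)+\sum_{i=1}^7o_i(0)\varphi_i(t),\tag{7}$$
$$\bar z(t)=\bar z(0)+\sum_k(1-e^{-k\kappa t})b_k(0)+\Big(\frac{d^2}2(c(t)-c(0))+\int_0^t\xi\Big)\mathbf e_0.\tag{8}$$

A subscript $j$ refers to the start of the $j$th visit, and a superscript $+$ to its end. For a random sequence put
$$[\![Y]\!]=\Big(\sum_{j\ge0}\mathrm E|Y_j|^2\Big)^{1/2}.$$
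The registers obey
$$b^+_{k,j}=e^{-k\kappa\sigma_{j-1}}b^+_{k,j-1}+\tau_jL_k(c_j,\theta_j).\tag{9}$$

During a visit, all states other than $z$ are affine in the elapsed time $t$. For any gain, $y=z_0$ therefore satisfies
$$q(D)y=f_0+f_1t.\tag{10}$$
Here $q$ has degree $N+1$ and depends only on $K_1$, while $f_0,f_1$ depend linearly on $x_j$. We extend $y$ to all $t\ge0$ by (10) and put $h=y-cy_*$.

Call a smooth function *tame* if it and its derivatives are $O(e^{at})$ for some $a<1/2$. For real tame $h$, put $\tilde h=h+h^{(M)}$, $\ell(h)=\mathrm E_\tau h^{(N)}$, and
$$\|h\|^2=\tilde h(d)^2+2\tilde h'(d)^2+5\,\mathrm E_\tau(\tilde h'')^2+\sum_{i=4}^7a_i\mathrm E_\tau(h^{(M+i-1)})^2.$$
Note that $|\ell(h)|\le\|h\|$.

**Lemma 1.** Suppose that the $j$th visit ends with $z=(y,\dots,y^{(N)})(\tau_j)$, where $y=c_jy_*+h_j$ is tame and determined by $x_j$. Then
$$\mathrm E[c_{j+1}^2\mid x_j]=c_j^2+\varsigma\big(\|h_j\|^2-2\varepsilon c_j\ell(h_j)\big).\tag{11}$$

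*Proof.* By (7), the left side equals $\chi c^2+\varsigma\sum_ia_i\mathrm E_\tau o_i^2$. Let $\tilde y=y+y^{(M)}=cy_*+\tilde h$. Applying $\mathrm E_\tau f'=\mathrm E_\tau f-f(d)$ to $\tilde y^2$ and $(\tilde y')^2$ gives
$$\mathrm E_\tau(o_1^2+o_2^2+o_3^2)=\tilde y(d)^2+2\tilde y'(d)^2+5\,\mathrm E_\tau(\tilde y''-c)^2+20c^2.$$
Hence $\sum_ia_i\mathrm E_\tau o_i^2=\|h\|^2-2\varepsilon c\ell(h)+(20+\varepsilon^2)c^2$. Finally, $\chi+\varsigma(20+\varepsilon^2)=1$. ∎

If the closed loop is stochastically stable, then (2) shows that $\bar A_1-I/2$ is Hurwitz, so every $y$ is tame. Also $[\![x]\!]<\infty$, since each visit contributes at least a fixed positive multiple of $|x_j|^2$ to $\int|x|^2dt$.

The next lemma says that the controller cannot hide any of the vectors $L_k$ from mode 1.

**Lemma 2.** There is an integer $C_1$, depending only on the signal and the number of registers, with the following property. Let $L_1=2C_1\xi\mathbf e_0$, and let the closed loop be stochastically stable. Then every complex linear functional $\lambda$ of $(z,c)$ satisfies
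$$[\![\lambda(\iota L_k,0)]\!]\le2C_1[\![\lambda(z,c)]\!]\quad\text{for all }k.$$

*Proof.* Put $\lambda_0=\lambda(\iota\mathbf e_0,0)$. By (6)–(8), during the $j$th excursion $\lambda(z,c)$ is a polynomial of degree at most seven in $t$, plus
$$-\sum_ke^{-k\kappa t}\lambda(\iota b^+_{k,j},0)+\lambda_0\int_T^t\xi,$$
for any chosen $T$. The functions $1,\dots,t^7,e^{-\kappa t},e^{-2\kappa t},\dots$ are linearly independent. Hence, for $T$ in a fixed bounded range,
$$|\lambda(\iota b^+_{k,j},0)|^2\le C\int_T^{T+1}\big(|\lambda(z,c)|^2+|\lambda_0\xi|^2\big)dt.$$

Fix a cycle through mode 1 in the transition graph. Consider the event that the excursion follows this cycle and that all its random dwell times, except the last, are at most one. This event has a fixed positive probability. Let $T$ be the end of the last fixed dwell time, and continue the trajectory in the last mode. Conditionally on the event and on the history up to $T$, the return time has a density bounded below on $[T,T+1]$. Thus
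$$\mathrm E|\lambda(\iota b^+_{k,j},0)|^2\le C\,\mathrm E\big(|\lambda(z,c)|^2+|\lambda_0\xi|^2\big)_{j+1}.$$
Since $b_{k,j}^+=b_{k,j}+\tau_jL_k(c_j,\theta_j)$ and $\operatorname{Var}\tau=1$, the left side is at least $\mathrm E|\lambda(\iota L_k(c_j,\theta_j),0)|^2$. Summing over $j$ gives
$$[\![\lambda(\iota L_k,0)]\!]\le C_1\big([\![\lambda(z,c)]\!]+|\lambda_0|[\![\xi]\!]\big),$$
with $C_1$ independent of the maps $L_k$. The case $k=1$ yields $|\lambda_0|[\![\xi]\!]\le[\![\lambda(z,c)]\!]$, and the lemma follows. ∎

**Lemma 3.** In the setting of Lemma 2, let $L_2=c\mathbf e_1$ and let $\varepsilon$ be sufficiently small. Start in mode 1 from a state whose only nonzero component is $c$, scaled so that $[\![c]\!]=1$. Put $\delta=[\![\,\|h\|\,]\!]$. Then:

1. $\delta^2<2\varepsilon[\![\ell(h)]\!]$, and so $0<\delta<2\varepsilon$.
2. After scaling (10), $q=(s-\mu)p$, where $\mu$ is real and $|\mu|\le\min(1/10,C\delta)$. The polynomial $p=\sum_{i=0}^Ng_is^i$ has $g_0=1$, and all its roots have real part below $-20N$.
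3. The vector $\hat g=\iota^Tg/(1-g_M)\in\mathbb R^M$ satisfies $\hat g_0=1$, $|\hat g_i|\le1$, and $[\![\hat g^TL_k]\!]\le C\delta$ for all $k$.

*Proof.* Part 1 follows by summing the expectations of (11).

Differentiating (10) twice gives $q_0c=-q(D)h''$. Multiply by a smooth bump supported in $(d,d+1)$ and integrate by parts. Lemma 4 gives $|q_0c|\le C\|q\|_1\|h\|$, and so
$$|q_0|\le C\delta\|q\|_1.\tag{12}$$
If all roots had modulus above $1/10$, then $\|q\|_1\le11^{N+1}|q_0|$. For small $\varepsilon$ there is therefore a root $\mu$ with $|\mu|\le1/10$.

Let $\tilde q$ be obtained from $q$, up to a constant factor, by removing one or more roots with real part at least $-20N$. Since $D^3q(D)h=0$, Lemma 4 gives
$$|\tilde q(D)h(0)|\le C\|\tilde q\|_1\|h\|.$$
The quantity $\tilde q(D)h(0)$ is a linear functional of $(z,c)$. Lemma 2 now gives
$$\Big[\!\!\Big[\sum_i\tilde q_i(\iota L_k)_i\Big]\!\!\Big]\le C\delta\|\tilde q\|_1.\tag{13}$$

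Suppose that $q/(s-\mu)$ has roots with real part at least $-20N$, and remove them all. We may take $\tilde q=(s-\mu)\prod(1-s/s_i)$, where each $|s_i|>20N$. Then $\|\tilde q-s\|_1<1/4$. But (13) with $k=2$ says $|\tilde q_1-\tilde q_{M+1}|\le C\delta$, which is impossible for small $\varepsilon$. So $\mu$ is the only root in this half-plane, and it is real. With (12), this proves part 2.

The coefficients $g_i$ are positive and $\sum_{i\ge1}g_i<1/10$. Part 3 follows from (13) with $\tilde q=p$. ∎

### B. Undecidability Result

We first specify the desired poles. For real $\gamma$ and $\omega=(\omega_0,\dots,\omega_\nu)$, put $\Lambda_l=-\gamma+\mathrm il\gamma^2$ and
$$G^\flat(s)=(s+\gamma)^{5\nu+14}\prod_{0<|l|\le\nu}\big((s-\Lambda_l)^2+\omega_{|l|}^2\big).$$
Let $G=G_{\gamma,\omega}$ be the polynomial
$$s^{5\nu+14}(s+\gamma^2)^{\nu+3}\prod_{l=1}^\nu(s^2+l^2\gamma^4)^2+\gamma s^{R-2}+\sum_{l=0}^\nu\omega_ls^{R-3-l}\tag{14}$$
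minus its remainder modulo $G^\flat$. It is a monic multiple of $G^\flat$ of degree $R$, with coefficients in $\mathbb Z[\gamma,\omega]$.

The polynomial $G$ agrees with (14) in all degrees from $R-\nu-3$ upward. So $\gamma^2=G_{R-1}/(\nu+3)$, and then $\gamma$ and the $\omega_l$ can be read off in turn. Thus there are fixed rational polynomials $\gamma(Z),\omega_l(Z)$ in $Z=(Z_0,\dots,Z_{R+2})$ that return the parameters at $Z=(G_0,\dots,G_R,0,0)$.

Let $\mathcal C$ be the boundary of the union of the unit discs centered at the roots of $G$. For large positive $\gamma$ and $|\omega_l|\le\gamma$, define
$$\Gamma(t)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{e^{st}\,ds}{sG(s)},\qquad U=\gamma^{20}e^{-\gamma d},\qquad\beta_l(t)=\frac{\sin\omega_lt}{\omega_l},$$
where $\beta_l(t)=t$ if $\omega_l=0$. Then $G(D)\Gamma=0$, and the derivatives of $\Gamma$ of orders $1,\dots,R$ at zero are $0,\dots,0,1$. Fix a smooth $\psi\ge0$ supported in $(0,1)$ with integral one, and put
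$$\Psi_0(t)=\int_0^{\gamma^2(t-d)}\psi,\qquad\Psi_l(t)=\psi(\gamma(t-d))e^{-\mathrm il\gamma^2t}\quad(1\le l\le\nu).$$

Given $F$, let $\gamma_0=\gamma_*(1+\|F\|_1)^8$, where $\gamma_*$ is a large integer independent of $F$. With $\gamma=\gamma(Z)$ and $\omega=\omega(Z)$, the *test polynomials* in $Z$ are
$$\begin{gathered}\gamma_0,\qquad\omega_l^{8\Delta}\ \ (0\le l\le\nu),\qquad\gamma^{9N+1}\big(Z_i-(G_{\gamma,\omega})_i\big)\ \ (0\le i\le R+2),\\\gamma^2F(\omega_1,\dots,\omega_\nu),\qquad\gamma^2(\omega_0^2+\omega_1^2-16/d^2).\end{gathered}\tag{15}$$
Let $\Delta_1$, depending only on $\nu,\Delta$, bound their degrees and that of $\gamma(Z)$. For any of these polynomials $T$, including $\gamma$, put $T^\#(g)=g_R^{\Delta_1}T(g/g_R)$ with $g_0=1$. This is a polynomial in $g_1,\dots,g_{R+2}$ of degree at most $\Delta_1$.

Let $\theta$ consist of $\xi$, two scalars $S,S_0$, and a variable $\theta_I$ for each monomial $g^I$ of degree at most $\Delta_1$. Let $T[\theta]$ be the linear form obtained from $T^\#$ by replacing $g^I$ with $\theta_I$. Put $W=\Delta_1\max_T\|T^\#\|_1\le C\gamma_0$. The maps $L_k$ are
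$$L_1=2C_1\xi\mathbf e_0,\qquad L_2=c\mathbf e_1,\qquad L_3=S\mathbf e_R+S_0\mathbf e_0,$$
together with
$$W(\theta_I\mathbf e_i-\theta_{I+1_i}\mathbf e_0),\qquad(\gamma[\theta]-c)\mathbf e_0,\qquad T[\theta]\mathbf e_0.\tag{16}$$
Here $|I|<\Delta_1$, $1\le i\le R+2$, $g^{I+1_i}=g^Ig_i$, and $T$ runs over (15).

This defines a rational plant whose dimension $n_0$ depends only on $\nu,\Delta$. The plant is computable from $F$, because $\kappa,C_1,\varepsilon,\varphi_i,\gamma_*$ are finitely many rational data fixed with the signal.

**Theorem 1.** Fix any admissible signal and any $n\ge n_0$. It is undecidable whether a plant of dimension $n$ with rational matrices is stabilizable by constant mode-dependent state feedback. The problem is many-one equivalent to the halting problem.

*Proof.* The inequalities (2) are strict. A stabilizable plant therefore has rational $K_i,P_i$ satisfying them, and these can be found by enumeration and interval arithmetic. So the stabilizable plants are recursively enumerable. Decoupled stable states can be added to raise the dimension. It remains to prove that the plant above is stabilizable if and only if (3) has a solution.

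**($\Rightarrow$)** Take stabilizing gains and use the notation of Lemma 3.

*(a) The tests hold.* For small $\varepsilon$, $[\![\hat g^TL_k]\!]\le1/4$ for all $k$. By induction on $|I|$, the first family in (16) gives $[\![\theta_I-\hat g^I\theta_0]\!]\le\Delta_1/(4W)$. The other maps in (16) then give
$$[\![\gamma^\#(\hat g)\theta_0-c]\!]\le\tfrac12,\qquad[\![T^\#(\hat g)\theta_0]\!]\le\tfrac12.\tag{17}$$
Since $[\![c]\!]=1$, it follows that $|T^\#(\hat g)|\le|\gamma^\#(\hat g)|$. Evaluate $\gamma,\omega$ at $Z=\hat g/\hat g_R$. Then
$$\begin{gathered}|\gamma|\ge\gamma_0,\qquad|\omega_l|\le|\gamma|^{1/(8\Delta)},\qquad|Z_i-G_i|\le|\gamma|^{-9N},\\|F(\omega_1,\dots,\omega_\nu)|\le1/|\gamma|,\qquad\omega_1^2\le16/d^2+1/|\gamma|.\end{gathered}\tag{18}$$
Because $1/\hat g_R=Z_0\le|G_0|+1$, (17) also gives $[\![\theta_I]\!]\le|\gamma|^C$.

*(b) The poles are close to the desired ones.* The tests do not read the coefficients $g_i$ with $i>R+2$ separately, so these must be bounded another way. The polynomial $p$ is a product of real factors $1+as+bs^2$ with $0\le a,b\le1$. Expand this product. From any term of degree above $R+2$, delete factors until its degree is $R+1$ or $R+2$. This does not decrease its coefficient. Hence
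$$g_i\le3^N(g_{R+1}+g_{R+2})\le Cg_R|\gamma|^{-9N}\qquad(i>R).$$
Now $Z_i=(g_i-g_{M+i})/g_R$ for $i\le2$, and $Z_i=g_i/g_R$ otherwise. Therefore
$$\|p/g_R-G\|_1\le C|\gamma|^{-9N}.\tag{19}$$
On and outside $\mathcal C$ we have $|G|\ge1$. By Rouché's theorem, $p$ has as many roots as $G$ in each region enclosed by $\mathcal C$, and its nine other roots have modulus above $\gamma^4$.

In particular, $5\nu+14$ roots lie within distance one of $-\gamma$. Since $p$ is Hurwitz, $\gamma>0$. Summing reciprocals of the roots gives $g_1\ge1/\gamma$, and so $\hat g_1\ge1/(2\gamma)$. Lemma 3 with $k=2$ yields
$$\delta\ge1/(C\gamma).\tag{20}$$
From now on, terms of size $\gamma^Ce^{-\gamma d}$ can be absorbed in $C\delta^2$.

*(c) Only one direction of $z$ can be exponentially large.* Put $v=\mathbf e_R-\hat g_R\mathbf e_0$, so that $g^T\iota v=0$. Let $\alpha_0=0$, and let $\alpha_j$ be coordinate $R$ of $(1-e^{-3\kappa\sigma_{j-1}})b^+_{3,j-1}$. We claim that, at the starts of the visits,
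$$z=\alpha\,\iota v+z',\qquad[\![\alpha]\!]\le C[\![S]\!],\qquad[\![z']\!]\le\gamma^C.\tag{21}$$
The bound on $\alpha$ follows from (9). Lemma 4 gives $[\![z^+]\!]\le C$, and then (6) gives $[\![\zeta]\!]\le C$. Equations (8), (9) and part (a) bound coordinates $1,\dots,M-1$ of $z'$ by $\gamma^C$.

Only the direction $\iota\mathbf e_0$ remains. By Lemma 4, $g^Tz'=g^Tz=p(D)y(0)$ satisfies $[\![g^Tz']\!]\le C$. Since $g^T\iota\mathbf e_0\ge9/10$, the claim follows. Put $V=U[\![S]\!]$.

*(d) Decomposition of a visit.* The Laplace transform of $y$ is
$$\frac{n_z(s)+f_0/s+f_1/s^2}{q(s)},\qquad n_z(s)=\sum_iz_i\sum_{k>i}q_ks^{k-1-i}.$$
Write $y^{(N)}=y_{\rm I}+y_{\rm II}+y_{\rm III}$. The three terms come from the poles $0$ and $\mu$, the poles inside $\mathcal C$, and the nine remaining poles.

The function $Y=p(D)y$ satisfies $(D-\mu)Y=f_0+f_1t$, so it lies in the three-dimensional kernel of $D^2(D-\mu)$. Equivalence of norms, uniform for $|\mu|\le1/10$, gives $|f_0|+|f_1|+|Y''(0)|\le C\|y\|$. Hence
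$$|y_{\rm I}(t)|=|\mu^{N-2}Y''(0)e^{\mu t}/p(\mu)|\le C\delta^2\|y\|e^{t/10}.$$

Up to an error of at most $\gamma^C\|y\|e^{(1-\gamma)t}$, the term $y_{\rm II}$ equals
$$\mathcal F_z(t)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{s^Nn_z(s)}{q(s)}e^{st}ds.$$
This function is linear in $z$, and
$$|\mathcal F_z(t)|\le\gamma^C|z|e^{(1-\gamma)t},\qquad|\mathcal F_{\iota v}(t)-\Gamma^{(N)}(t)|\le e^{(1-\gamma)t}.\tag{22}$$
The first bound holds because $|s|\le C\gamma^2$ and $|q|\ge g_R\ge\gamma^{-C}$ on $\mathcal C$. For the second, replace $q/g_R$ by $(s-\mu)G$ and $\hat g_R$ by $1/G_0$. By (18) and (19), this changes the integrand by at most $C\gamma^{-N}e^{(1-\gamma)t}$. It turns $n_{\iota v}/q$ into $1/(sG)-1/(sG_0)$, and the last term has no pole inside $\mathcal C$.

By subtraction, using (21), (22) and Lemma 5,
$$[\![(\mathrm E_\tau y_{\rm III}^2)^{1/2}]\!]\le C(\delta+V).$$
The nine large poles give an identity $y_{\rm III}=\sum_{i=1}^9\epsilon_iD^iy_{\rm III}$ with $|\epsilon_i|\le C\gamma^{-4i}$. Each $\Psi_l$ is supported in $(d,\infty)$ and satisfies $|\Psi_l^{(i)}|\le C\gamma^{2i}$. Integration by parts therefore gives
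$$|\mathrm E_\tau\Psi_ly_{\rm III}|\le C\gamma^{-2}(\mathrm E_\tau y_{\rm III}^2)^{1/2}.$$
Since $[\![\,\|y\|\,]\!]\le C$, these estimates and (20) yield
$$[\![\mathrm E_\tau\Psi_ly^{(N)}-\mathrm E_\tau\Psi_l\mathcal F_z]\!]\le C(\delta^2+\gamma^{-2}V),\qquad0\le l\le\nu.\tag{23}$$

*(e) The transient must outlast the fixed dwell time.* For $t\ge d$, the function $1-\Psi_0$ vanishes outside an interval of length $\gamma^{-2}$. Hence
$$|\ell(h)-\mathrm E_\tau\Psi_0y^{(N)}|\le\gamma^{-1}\|h\|,$$
and Lemma 5 gives $|\mathrm E_\tau\Psi_0\Gamma^{(N)}|\le CU\gamma^{-2}$. By (20)–(23),
$$[\![\ell(h)]\!]\le C(\delta^2+\gamma^{-2}V).$$
For small $\varepsilon$, part 1 of Lemma 3 and (20) now imply
$$\delta^2\le\gamma^{-2}V,\qquad\delta\le CV/\gamma.\tag{24}$$
In particular, $V>0$.

*(f) The beats must almost vanish at time $d$.* For $l\ge1$, the Cauchy–Schwarz inequality gives $|\mathrm E_\tau\Psi_ly^{(N)}|\le C\gamma^{-1/2}\|h\|$. By (23) and (24), the functional $\lambda(z)=\mathrm E_\tau\Psi_l\mathcal F_z$ satisfies $[\![\lambda(z)]\!]\le C\gamma^{-3/2}V$.

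Apply Lemma 2 to $L_3=Sv+(\hat g^TL_3)\mathbf e_0$. The second summand contributes at most $\gamma^Ce^{-\gamma d}$, by (22) and Lemma 3. Dividing by $[\![S]\!]$ and using (22) again,
$$|\mathrm E_\tau\Psi_l\Gamma^{(N)}|\le C\gamma^{-3/2}U.$$
Part 4 of Lemma 5 gives $|\beta_l(d)|\le C\gamma^{-1/2}$.

Let $X_l$ be an integer nearest to $\omega_ld/\pi$. It is nonzero, because $|\omega_ld|\le\pi/2$ would imply $\beta_l(d)\ge2d/\pi$. Moreover $|\omega_l-\pi X_l/d|\le C|\omega_l|\gamma^{-1/2}$. By (18),
$$(\pi/d)^\Delta|F(X)|\le\gamma^{-1}+C\|F\|_1\gamma^{1/8-1/2}\le C\gamma^{-1/4}.$$
For large $\gamma_*$, the integer $F(X)$ is therefore zero. Since $16<4\pi^2$, the last inequality in (18) gives $X_1=\pm1$. So $X$ solves (3).

**($\Leftarrow$)** Let $X$ solve (3). Put $\omega_l=\pi X_l/d$ for $l\ge1$ and $\omega_0=\sqrt{16-\pi^2}/d$. Then $\beta_l(d)=0$ for $l\ge1$. Let $\gamma$ be large. In this part, the constants in $O(\cdot)$ may depend on the plant and on $X$, but not on $\gamma$.

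*(a) The gains.* Put $p=G/G_0$ and $g=(G_0,\dots,G_R,0,0)/G_0$. Define $\theta^*$ by
$$\xi^*=0,\quad S^*=\gamma^{-3/2}/\ell(\Gamma),\quad S_0^*=-g_RS^*,\quad\theta_I^*=g^I/\gamma^\#(g).$$
Each number $g^TL_k(1,\theta^*)$ is $0$, $g_1$, $\gamma_0/\gamma$ or $\omega_l^{8\Delta}/\gamma$. Together with Lemma 5, this gives
$$g^TL_k(1,\theta^*)=O(1/\gamma),\qquad|S^*|\,\|\Gamma\|=O(1/\gamma).\tag{25}$$
For $k\neq3$, the vector $L_k(1,\theta^*)$ is polynomially bounded in $\gamma$.

Let $H>0$. In mode 1, choose the gain for which
$$D\,p(D)(1+D/H)^9y=w+(g_1-d)c.$$
During an excursion, the quantity $\Xi=g^T(\bar z+\sum_kb_k)-d^2c/2$ satisfies $\dot\Xi=\xi$. In all other modes use the feedback
$$\dot\xi=-2H\xi-H^2\Xi,\qquad\dot w=-Hw,$$
and $\dot\theta=\theta^*\dot c-H(\theta-c\theta^*)$ for the remaining components of $\theta$. These are constant state feedbacks. All closed-loop eigenvalues have nonpositive real parts.

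*(b) The high-gain limit.* Let $H\to\infty$ with $\gamma$ fixed. Visits and excursions have lengths bounded away from zero, so the contributions of the pole $-H$ tend to zero uniformly. The other terms have fixed exponents and convergent coefficients. Hence the transition matrix $\Phi$ of one visit and one excursion converges in mean square.

In the limit, an excursion ends with $\Xi=w=0$ and $\theta=c\theta^*$. It acts on $\zeta$, the registers and $z_1,\dots,z_{M-1}$ as before. In a limiting visit, $y$ solves $Dp(D)y=w+(g_1-d)c$ with initial data $z_0,\dots,z_R$, and the visit ends with $z=(y,\dots,y^{(N)})(\tau)$.

It suffices to prove that $[\![x]\!]<\infty$ in the limit system, for every initial state. The map $Q\mapsto\mathrm E\,\Phi Q\Phi^T$ on symmetric matrices then has spectral radius below one, and this persists for large finite $H$. Trajectories grow at most polynomially within a visit or excursion, and all hitting times of mode 1 have finite moments. Stochastic stability follows for every initial mode.

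*(c) Estimates in the limit system.* After discarding one cycle, we may assume that $\Xi=w=0$ and $\theta=c\theta^*$ at the start of every visit. Truncate the sums $[\![\cdot]\!]$ at $j=J$ and put $\Sigma=[\![c]\!]$. Write $O_*(1)$ for terms that are bounded as $J\to\infty$, with $\gamma$ and the initial state fixed.

By (9), $b^+_{k,j}$ equals $\rho_{k,j}L_k(1,\theta^*)$ plus a geometrically decaying term, where
$$\rho_{k,j}=\tau_jc_j+e^{-k\kappa\sigma_{j-1}}\rho_{k,j-1}.$$
Terms with negative indices are omitted. Thus $[\![\rho_k]\!]\le2(d+2)\Sigma$. Now put $\alpha_j=(1-e^{-3\kappa\sigma_{j-1}})\rho_{3,j-1}$. The choice of $\kappa$ gives
$$[\![\alpha_j-\tau_{j-1}c_{j-1}]\!]\le\chi\Sigma/4.\tag{26}$$

During a visit $w=ct$, and so $Dp(D)h=0$. Thus $h$ is a constant plus a solution of $G(D)Y=0$. Since $\Xi=0$ at the start of the visit, the constant is
$$h^0_j=-\sum_kg^Tb_{k,j}+(dg_1-g_2)c_j.$$
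By (25), $[\![h^0]\!]\le O(1/\gamma)\Sigma+O_*(1)$.

The solution $Y$ is determined by the derivatives of $h$ of orders $1,\dots,R$ at zero. By (8), the third register contributes $\alpha_jS^*\Gamma$ to it. Apart from decaying initial terms, the remainder $h^1_j$ comes from $c_j$, from the other registers, and from the end of the preceding visit. Lemma 4 and part 5 of Lemma 5 give
$$[\![\,\|h^1\|\,]\!]\le\gamma^{O(1)}e^{-\gamma d}\big(\Sigma+[\![\,\|h\|\,]\!]\big)+O_*(1).$$
Now $h=h^0+\alpha S^*\Gamma+h^1$, and $\ell$ annihilates constants. For large $\gamma$ it follows that
$$[\![\,\|h\|\,]\!]\le O(1/\gamma)\Sigma+O_*(1),\qquad[\![\ell(h)-\gamma^{-3/2}\alpha]\!]\le\gamma^{-2}\Sigma+O_*(1).\tag{27}$$

*(d) Stability of the limit system.* Suppose that $\Sigma\to\infty$ as $J\to\infty$. Summing (11) over $j<J$ and using (27) gives $\mathrm Ec_J^2\le(O(1/\gamma)+o(1))\Sigma^2$.

Let $\Upsilon_j$ be the variable in (5) formed from $\tau_j,\sigma_j$. By (7), $c_{j+1}-\Upsilon_jc_j$ has conditional mean square $\varsigma\|h_j\|^2$. Hence (5), (26) and (27) give
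$$\sum_{j\le J}\mathrm E\,c_j\alpha_j\ge\big(\chi-\chi/4-O(1/\gamma)-o(1)\big)\Sigma^2\ge\chi\Sigma^2/2$$
for large $\gamma$ and $J$. Summing (11) once more,
$$0\le\mathrm Ec_{J+1}^2\le c_0^2+\varsigma\big(O(\gamma^{-2})-\varepsilon\chi\gamma^{-3/2}+o(1)\big)\Sigma^2.$$
For $\gamma$ sufficiently large, independently of the initial state, the right side tends to $-\infty$. This is a contradiction, so $\Sigma$ is bounded.

Equations (6), (8), (9), (27) and Lemma 4 now bound the sums for the registers, for $\zeta$ and for $z_1,\dots,z_{M-1}$. The relations $\Xi=w=0$ and $\theta=c\theta^*$ bound the remaining states. Thus $[\![x]\!]<\infty$. ∎

**Corollary 1.** Fix an admissible signal and consider rational plants of dimension $n_0$.

1. No computable function of the plant bounds the norm of some stabilizing constant gain whenever one exists.
2. No algorithm produces a finite system of polynomial equations and inequalities whose feasibility over the reals is equivalent to stabilizability. This holds even if the coefficients may be rational polynomials in the entries of the matrices $e^{A_id_i}$.

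*Proof.* In part (b) of ($\Rightarrow$), the sum of the roots of $q$ is at most $-\gamma$, and this sum is an entry of $K_1$. The solution found in part (f) has $|X|\le C\gamma$. A computable bound on the gain would therefore reduce (3) to a finite search.

For part 2, quantifier elimination [18] reduces feasibility to the signs of finitely many real numbers $\sum_ia_ie^{b_i}$ with algebraic $a_i$ and distinct algebraic $b_i$. By the Lindemann–Weierstrass theorem [19], such a number vanishes only if all $a_i$ do. Otherwise its sign can be found numerically. Feasibility is thus decidable, contrary to Theorem 1. ∎

**Remark 1.** When all $d_i$ are zero, stabilizability is an LMI problem [3]. Theorem 1 applies to the same rate matrix as soon as the $d_i$ are positive rationals, however small.

**Remark 2.** The construction relies on the gains being constant. If the input in mode 1 could be any function of the entry state and the elapsed time, it could steer $h$ onto a small positive multiple of $c\,t^N$ before time $d$. By (11), $\mathrm Ec_j^2$ would then decay geometrically for every $F$.

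## IV. Illustrative Example

A second-order calculation shows how integers enter the problem. Take the two-mode rates $\pi_{12}=\pi_{21}=1$ used in [1], and let mode 1 be a double integrator with closed-loop poles $-\gamma\pm\mathrm i\omega$. From the initial state $(0,1)$, the position is $y(t)=e^{-\gamma t}\sin(\omega t)/\omega$. With $a=2\gamma+1$, its mean square at the switching time is
$$\mathrm E_\tau y^2=\frac{e^{-2\gamma d}}{2\omega^2}\left(\frac1a-\frac{a\cos2\omega d-2\omega\sin2\omega d}{a^2+4\omega^2}\right).$$

**Table I.** Normalized mean square at the switching time, for fixed $\omega\ne0$

| Case | Condition | $e^{2\gamma d}\,\mathrm E_\tau y^2$ | Order as $\gamma\to\infty$ |
|---|---|---|---|
| 1 | $d=0$ | $\dfrac{2}{a(a^2+4\omega^2)}$ | $\gamma^{-3}$ |
| 2 | $d>0$, $\omega d/\pi\in\mathbb Z$ | $\dfrac{2}{a(a^2+4\omega^2)}$ | $\gamma^{-3}$ |
| 3 | $d>0$, $\omega d/\pi\in\mathbb Z+\frac12$ | $\dfrac{a^2+2\omega^2}{\omega^2a(a^2+4\omega^2)}$ | $\gamma^{-1}$ |

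In Case 1 the mean square is a rational function of the poles. Cases 2 and 3 show that a fixed dwell time singles out the integer values of $\omega d/\pi$.

This alone does not make design hard, because a larger $\gamma$ suppresses the transient in both cases. The plant of Section III removes that option. By (20) and (24), stability requires a transient that is still present at time $d$, and the controller must then choose its frequencies accordingly.

## V. Conclusions

For every signal with rational rates, no absorbing mode and positive rational fixed dwell times, stabilizability by constant mode-dependent state feedback is undecidable. The stability test of [1] therefore has no exact effective counterpart for this design problem, even with two modes.

The dimension $n_0$ is large and was not optimized. The stability margins in the construction can be extremely small, so the result does not rule out computing the best achievable decay rate to a prescribed accuracy. That question remains open here, as do the cases of low dimension and of signals in which only some fixed dwell times are positive.

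## Appendix

Two lemmas used in Section III are proved below.

**Lemma 4.**

1. For real tame $h$, the ratio of $\|h\|^2$ to $\sum_{i=0}^N\mathrm E_\tau(h^{(i)})^2$ lies between $1/C$ and $C$.
2. If $\prod_{i=1}^k(D-s_i)Y=0$, where $k\le N+4$ and $\operatorname{Re}s_i\ge-20N$, then $|Y(0)|^2\le C\,\mathrm E_\tau|Y|^2$.

*Proof.* The proof of Lemma 1 with $c=0$ gives $\|h\|^2=\sum_ia_i\mathrm E_\tau o_i^2$, and hence the upper bound in part 1. If $f(d)=0$, then $\mathrm E_\tau f^2=2\mathrm E_\tau ff'$, so $\mathrm E_\tau f^2\le4\mathrm E_\tau(f')^2$. Subtract from $h$ its Taylor polynomial of degree $N-1$ at $d$. The mean squares of the remainder and of its first $N$ derivatives are then at most $C\,\mathrm E_\tau(h^{(N)})^2\le C\|h\|^2$.

On polynomials of degree below $N$, $\|\cdot\|$ is a norm, because $h+h^{(M)}=0$ forces $h=0$. Equivalence of norms in finite dimension completes part 1.

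For part 2, let $\mathcal S$ be the shift on sequences. The sequence $Y(0),Y(t),Y(2t),\dots$ is annihilated by $\prod_i(1-e^{-s_it}\mathcal S)$. For $t\in[d,d+1]$ the coefficients of this operator are bounded, so $|Y(0)|\le C\sum_{i=1}^k|Y(it)|$. Square this inequality and integrate over $t$. ∎

**Lemma 5.** Let $|\gamma|$ be sufficiently large and $|\omega_l|\le|\gamma|$ for $0\le l\le\nu$. Put $\beta=\max_{l\ge1}|\beta_l(d)|\le d$. In parts 2–5 assume $\gamma>0$.

1. The roots of $G/G^\flat$ lie within $\gamma^2/4$ of $-\gamma^2$.
2. $|\Gamma^{(i)}(d+t)|\le CU(\beta+1/\gamma)e^{-\gamma t/2}$ for $t\ge0$ and $0\le i\le N$.
3. $|\ell(\Gamma)|\le CU\gamma^{-2}$. If $\beta=0$, then also $|\ell(\Gamma)|\ge U\gamma^{-2}/C$.
4. $|\beta_l(d)|\le C\gamma U^{-1}|\mathrm E_\tau\Psi_l\Gamma^{(N)}|+C/\gamma$ for $1\le l\le\nu$.
5. If $G(D)Y=0$, then $\|Y\|\le\gamma^Ce^{-\gamma d}\max_{1\le i\le R}|Y^{(i)}(0)|$.

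*Proof.* Substitute $s=\gamma^2x$ and make the polynomials monic. Then $G^\flat$ becomes $x^{5\nu+14}\prod_l(x^2+l^2)^2+O(1/|\gamma|)$, and (14) becomes $(x+1)^{\nu+3}$ times the same leading term, plus $O(1/|\gamma|)$. The quotient is $(x+1)^{\nu+3}+O(1/|\gamma|)$, which proves part 1.

For $t\ge d$, the derivative $\Gamma^{(N)}(t)$ is the sum of the residues of $s^{N-1}e^{st}/G(s)$. There are three kinds.

- On the disc $|s+\gamma|\le\gamma/2$, the function $s^{N-1}(s+\gamma)^{5\nu+14}/G$ is analytic, with modulus of exact order $\gamma^{N-1-2(5\nu+3)}=\gamma^{19}$. By Cauchy's estimates, the residue at $-\gamma$ is
$$\gamma^{19}e^{-\gamma t}t^{5\nu+13}(H_0+O(1/\gamma)),\qquad1/C\le|H_0|\le C.$$

- On the disc $|s-\Lambda_l|\le\gamma^2/4$, the function $s^{N-1}((s-\Lambda_l)^2+\omega_{|l|}^2)/G$ is analytic, with modulus of exact order $\gamma^{20}$. Its derivative is $O(\gamma^{18})$ on the disc of half that radius. The residues at $\Lambda_l\pm\mathrm i\omega_{|l|}$ form a divided difference. Since $|\omega_{|l|}\beta_{|l|}|\le1$, their sum is
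$$e^{\Lambda_lt}\big(\gamma^{20}H_l\beta_{|l|}(t)+O(\gamma^{18})\big),\qquad1/C\le|H_l|\le C.$$

- Integration over the circle $|s+\gamma^2|=\gamma^2/2$ bounds the remaining residues by $C\gamma^{18}e^{-\gamma^2t/2}$.

Therefore, for $t\ge d$,
$$\Gamma^{(N)}(t)=\gamma^{20}e^{-\gamma t}\Big[\sum_{0<|l|\le\nu}H_l\beta_{|l|}(t)e^{\mathrm il\gamma^2t}+\frac{t^{5\nu+13}}\gamma\big(H_0+O(1/\gamma)\big)\Big].\tag{28}$$

Since $|\beta_l'|\le1$, this gives part 2 for $i=N$. The other cases follow by integration from infinity.

The last term of (28) contributes $U\gamma^{-2}(H_0d^{5\nu+13}+O(1/\gamma))$ to $\ell(\Gamma)$. After one integration by parts, each oscillating term contributes $O(U\gamma^{-2}(\beta+1/\gamma))$. This proves part 3.

On the support of $\Psi_l$, we may replace each $\beta_{|l'|}(t)$ in (28) by $\beta_{|l'|}(d)$ and drop the last term. The resulting error in $\mathrm E_\tau\Psi_l\Gamma^{(N)}$ is $O(U\gamma^{-2})$. The term $l'=l$ has modulus at least $U|\beta_l(d)|/(C\gamma)$. Every other term is $O(U\gamma^{-2})$, by integration by parts. This proves part 4.

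Finally, $Y(0)$ is determined by the other initial derivatives through $G(D)Y=0$. The Laplace transform of $Y$ has denominator $G$ and a numerator whose coefficients are at most $\gamma^C\max_{1\le i\le R}|Y^{(i)}(0)|$. On $\mathcal C$ we have $|G|\ge1$, $|s|\le C\gamma^2$ and $\operatorname{Re}s\le1-\gamma$. Inversion along $\mathcal C$ proves part 5. ∎
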